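# GLUING CUTS IN THE TSP

Claude

*Autonomous unpublished manuscript*

## (A short proof)

### ABSTRACT

Applegate, Bixby, Chvátal, and Cook built a class of cutting planes for the traveling salesman problem by gluing combs and flipped combs along teeth. They proved that the minimum total deficiency of a tour through such a clique-tree-like hypergraph with $t$ teeth is exactly $t-1$. The hard part is their gluing theorem, which says that this minimum is superadditive when arbitrary hypergraphs are glued along a common edge.

We give short, self-contained proofs of both theorems. The device is to cut the tour into two halves and treat each half on its own, after which the gluing theorem comes down to one parity count. Gluing requires the parts to be disjoint apart from their common edge; our proof of superadditivity needs them to be disjoint only inside that edge.

## 1 INTRODUCTION

A traveling salesman who has found a good tour still has to show that no better tour exists. Since the work of George Dantzig, Ray Fulkerson, and Selmer Johnson [6], the usual way of doing so has been to collect linear inequalities that all tours satisfy. Many of these say that the boundaries of certain sets of cities must be crossed at least so many times in total. The comb inequalities of Vašek Chvátal [3] and of Martin Grötschel and Manfred Padberg [7] are of this kind, and so are the clique tree inequalities of Grötschel and William Pulleyblank [8]. David Applegate, Robert Bixby, Chvátal, and William Cook [1] found new cuts by gluing old ones together. Our subject is the theorem that justifies this practice, whose proof is the longest in their report. (We do not treat their results on PQ-trees and consecutive ones.)

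Let us fix the terminology. Throughout, $V$ is a finite set of at least three *vertices*. A *walk* is a nonempty finite sequence of vertices, with any repetitions allowed, and its *steps* are the pairs of consecutive terms. A walk is *closed* if it ends where it starts. A *tour* is a closed walk that, read cyclically, visits every vertex exactly once. A step *crosses* a set $S$ if exactly one of its ends is in $S$, and $\mathrm{cr}_W(S)$ is the number of steps of the walk $W$ that cross $S$.

A *hypergraph* $\mathcal H=(V,\mathcal F)$ has a finite family $\mathcal F$ of subsets of $V$, called its *edges*; repeated sets count as different edges. We write

$$\mu(\mathcal H)=\min_W\ \sum_{S\in\mathcal F}\bigl(\mathrm{cr}_W(S)-2\bigr),$$

where $W$ ranges over all tours. In [1], each summand is called a *deficiency*, and the sum is written $\mathcal H\circ x$, with $x$ the incidence vector of $W$.

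Suppose that hypergraphs $\mathcal H_1,\dots,\mathcal H_m$ on $V$ have a common edge $C$. Their *union along $C$* is the hypergraph $\mathcal H$ formed by one copy of $C$ and all their other edges. Let $U_i$ be the union of the edges of $\mathcal H_i$ other than $C$. We say that $\mathcal H$ arises by *gluing along $C$* if

- **(G1)** some vertex $c\in C$ and some vertex $d\notin C$ lie outside $U_1\cup\dots\cup U_m$, and
- **(G2)** the sets $U_1,\dots,U_m$ are pairwise disjoint.

A *comb* is a hypergraph whose edges are a *handle* $H$ and pairwise disjoint *teeth* $T_0,T_1,\dots,T_{2k}$, where $k\ge1$ and all the sets $T_i\cap H$ and $T_i-H$ are nonempty. Replacing the tooth $T_0$ by its complement yields a *flipped comb*. A hypergraph is *clique-tree-like* if it is a comb or a flipped comb, or if it arises from two or more clique-tree-like hypergraphs by gluing along a common tooth. In the last case, all edges keep their status as handles or teeth. These definitions are equivalent to those of [1, Section 7].

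**THEOREM 1.1** *Every clique-tree-like hypergraph $\mathcal H$ with $t$ teeth has $\mu(\mathcal H)=t-1$.* □

**THEOREM 1.2** *Let $\mathcal H$ be the union of arbitrary hypergraphs $\mathcal H_1,\dots,\mathcal H_m$ along a common edge $C$. If (G1) holds and the sets $U_1\cap C,\dots,U_m\cap C$ are pairwise disjoint, then*

$$\mu(\mathcal H)\ \ge\ \sum_{i=1}^m\mu(\mathcal H_i).$$

*In particular, this inequality holds whenever $\mathcal H$ arises by gluing along $C$.* □

Theorem 1.1 is Theorem 7.1 of [1], and the last sentence of Theorem 1.2 is Theorem 7.2 of [1].

Three ideas in what follows are borrowed. The plan of deriving the first theorem from the second is that of [1]. Letting the salesman revisit cities is the graphical relaxation of Gérard Cornuéjols, Jean Fonlupt, and Denis Naddef [5]. Composing inequalities at two shared vertices within that relaxation is the 2-sum of Naddef and Giovanni Rinaldi [10], which is the closest earlier work. What we add is the passage from a closed walk to its two halves. For a half, getting the parity right also takes care of connectivity. We prove Theorem 1.2 in Section 2 and Theorem 1.1 in Section 3, using no outside results, and we compare the proofs with earlier ones in Section 4.

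## 2 UNGLUING: HALF A TOUR AT A TIME

Define the *length* of a walk $W$ in a hypergraph $\mathcal H=(V,\mathcal F)$ as

$$\ell(W)=\sum_{S\in\mathcal F}\mathrm{cr}_W(S).$$

A shortest tour has length $\lambda(\mathcal H)=\mu(\mathcal H)+2|\mathcal F|$. If a step $uw$ crosses $S$, then one of $uv$ and $vw$ crosses $S$, whatever $v$ is. Hence deleting terms from a closed walk, read cyclically, never increases its length. In particular,

$$\text{every closed walk that visits all of } V \text{ has length at least } \lambda(\mathcal H). \tag{2.1}$$

When $\mathcal H$ is the union of hypergraphs $\mathcal H_i=(V,\mathcal F_i)$ along $C$, we write $\ell_i$ for length in $\mathcal H_i$. Since $|\mathcal F|-1=\sum_i(|\mathcal F_i|-1)$, we have

$$\mu(\mathcal H)-\sum_i\mu(\mathcal H_i)\ =\ \bigl(\lambda(\mathcal H)-2\bigr)-\sum_i\bigl(\lambda(\mathcal H_i)-2\bigr). \tag{2.2}$$

**LEMMA 2.1** *Assume the hypotheses of Theorem 1.2, and let $c,d$ be as in (G1). For every walk $P$ from $c$ to $d$, there are walks $P_1,\dots,P_m$ from $c$ to $d$, each visiting all the vertices of $P$, such that*

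$$\sum_i\bigl(\ell_i(P_i)-1\bigr)\ \le\ \ell(P)-1.$$

PROOF. Partition $C$ into possibly empty sets $C_1,\dots,C_m$ with $C_i\supseteq U_i\cap C$. Let $n_i$ be the number of steps of $P$ between $C_i$ and $V-C$. Since $P$ starts in $C$ and ends outside it, $\sum_i n_i=\mathrm{cr}_P(C)$ is odd.

Fix $i$. Break $P$ at every step between a vertex $u\in C-C_i$ and a vertex $v\notin C$: remove the step, extend the loose end at $u$ to $c$, and extend the loose end at $v$ to $d$. The new steps do not cross $C$. Since $u,c,d\notin U_i$, every other edge of $\mathcal H_i$ is crossed as often as before.

The resulting pieces have all their ends in $\{c,d\}$, and together they cross $C$ exactly $n_i$ times. A piece crosses $C$ an odd number of times if and only if it joins $c$ and $d$. If $n_i$ is even, add the one-step piece $cd$. The number of pieces that join $c$ and $d$ is now odd. So we can form a walk $P_i$ from $c$ to $d$ by traversing first the pieces with both ends at $c$, then the pieces that join $c$ and $d$, back and forth, and finally the pieces with both ends at $d$.

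Apart from the added pieces $cd$, the sum $\sum_i\ell_i(P_i)$ equals $\ell(P)$. Each added piece has length one. There are at most $m-1$ of them, because some $n_i$ is odd. □

PROOF OF THEOREM 1.2. The vertices $c$ and $d$ divide a shortest tour of $\mathcal H$ into two walks $P$ and $Q$, both of which we read from $c$ to $d$. Apply Lemma 2.1 to each. Then $P_i$ followed by the reverse of $Q_i$ is a closed walk that visits all of $V$. By (2.1),

$$\sum_i\bigl(\lambda(\mathcal H_i)-2\bigr)\ \le\ \sum_i\bigl(\ell_i(P_i)+\ell_i(Q_i)-2\bigr)\ \le\ \ell(P)+\ell(Q)-2\ =\ \lambda(\mathcal H)-2. \tag{2.3}$$

The theorem now follows from (2.2). □

To illustrate the lemma, take $m=2$ and

$$P=c\,a_1b_1b_2a_2a_3b_3\,d,$$

with $a_1,a_3\in C_1$, $a_2\in C_2$, and $b_1,b_2,b_3\notin C$. For $i=1$, the pieces are $c\,a_1b_1b_2\,d$ and $c\,a_2a_3b_3\,d$, and we add $cd$. For $i=2$, the pieces are $c\,a_1c$, $\ d\,b_1b_2a_2a_3\,c$, and $d\,b_3\,d$, and we add nothing. We obtain

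$$P_1=c\,a_1b_1b_2\,d\,b_3a_3a_2\,c\,d,\qquad P_2=c\,a_1c\,a_3a_2b_2b_1d\,b_3\,d.$$

## 3 GLUING: TWO CLOSED WALKS AT A TIME

It remains to evaluate $\mu$ for the building blocks and to show that equality holds in Theorem 1.2 when clique-tree-like hypergraphs are glued along a tooth. To that end, we carry one extra property through the induction. Call $(c,d)$ a *terminal pair* of a clique-tree-like hypergraph $\mathcal H$ if $c$ lies in one tooth and in no other edge, and $d$ lies in no edge. The property is this:

> $(*)$ For every terminal pair $(c,d)$, there are two closed walks, one through $c$ and one through $d$, that together visit all of $V$ and have total length at most $\lambda(\mathcal H)-2$.

The lower bound in the next lemma is the comb inequality. The count that proves it is standard (compare [9]).

**LEMMA 3.1** *If $\mathcal H$ is a comb or a flipped comb with $t$ teeth, then $\mu(\mathcal H)=t-1$ and $\mathcal H$ has property $(*)$.*

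PROOF. First let $\mathcal H$ be a comb, with $t=2k+1$. It has $t+1$ edges, so the first claim reads $\lambda(\mathcal H)=3t+1$.

Every tour crosses each $T_i$ at least twice. If it does so only twice, then it visits $T_i$ in one stretch, and so some step inside $T_i$ crosses $H$. As the teeth are disjoint, the tour has length at least $3t$. Its length is even and $t$ is odd, so $\lambda(\mathcal H)\ge3t+1$.

Write $A_i=T_i\cap H$ and $B_i=T_i-H$. Among the vertices in no tooth, let $A$ consist of those in $H$, and let $B$ consist of the rest. Take a tour that visits these sets, each in one stretch, in the cyclic order

$$B_0,\ B,\quad B_1,A_1,A,A_0,A_2,B_2,\quad\text{and then}\quad B_{2j-1},A_{2j-1},A_{2j},B_{2j}\ \text{ for } j=2,\dots,k.$$

It crosses $H$ exactly $2k$ times, $T_0$ four times, and each other tooth twice. Its length is therefore $6k+4=3t+1$, as required.

Deleting $B_0$ from this tour saves two crossings of $T_0$, and a closed walk on $B_0$ alone has length zero. Given a terminal pair $(c,d)$, we may number the teeth so that $c\in B_0$. Since $d\in B$, these two closed walks establish $(*)$.

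Finally, replacing $T_0$ by $V-T_0$ changes no lengths. The new tooth contains all the other teeth, so every terminal pair $(c,d)$ of the flipped comb has $c\in B$ and $d\in B_0$. The same two closed walks serve again. □

PROOF OF THEOREM 1.1. We prove the theorem together with $(*)$, by induction on the construction of $\mathcal H$. By Lemma 3.1, we may assume that $\mathcal H$ arises by gluing $\mathcal H_1,\dots,\mathcal H_m$ along a tooth $C$, and that both claims hold for each $\mathcal H_i$. By (G1), some vertex $c^*\in C$ lies in no $U_i$, and $\mathcal H$ has at least one terminal pair.

Let $(c,d)$ be any terminal pair of $\mathcal H$, and number the parts so that the tooth containing $c$ is an edge of $\mathcal H_1$. Apply $(*)$ to $\mathcal H_1$ with $(c,d)$, and to each other $\mathcal H_i$ with $(c^*,d)$. From the two walks obtained for $\mathcal H_i$, delete all the vertices of $\bigcup_{j\ne i}U_j$. Each walk keeps its terminal. The two walks now cross no edges of $\mathcal H$ except those of $\mathcal H_i$, so their total length in $\mathcal H$ is at most $\lambda(\mathcal H_i)-2$. By (G2), they still visit all of $U_i$ and all the vertices that lie in no $U_j$.

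Thus the $2m$ walks together visit all of $V$, and the two walks of $\mathcal H_1$ together visit $c^*$ and $d$. Each of the other walks passes through $c^*$ or $d$, so it can be inserted into one of these two at no cost. This leaves two closed walks, one through $c$ and one through $d$, that together visit all of $V$. Let $L$ be their total length. The steps $cd$ and $dc$, each of length one, join them into a single closed walk. By (2.1) and (2.3),

$$\lambda(\mathcal H)-2\ \le\ L\ \le\ \sum_i\bigl(\lambda(\mathcal H_i)-2\bigr)\ \le\ \lambda(\mathcal H)-2.$$

Hence equality holds throughout, which proves $(*)$. If $t_i$ is the number of teeth of $\mathcal H_i$, then (2.2) gives

$$\mu(\mathcal H)=\sum_i\mu(\mathcal H_i)=\sum_i(t_i-1)=t-1. \qquad\Box$$

## 4 EARLIER PROOFS AND WHAT WE SAVE

The proof of the gluing theorem in [1] stays among tours. It first normalizes a tour by exchanging pairs of steps, which gives a bound that may be off by two. To recover these two units, it reduces a cyclic word of signs by rewriting rules, proves a covering statement, (7.15) there, by a separate induction, and ends with an exchange of three steps. None of these three later stages is needed here. The upper bound in [1] rests on four lemmas about deletions, types, atoms, and ends; we use (2.1) and property $(*)$ in their place.

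The 2-sum viewpoint of Naddef and Rinaldi [10] already suggests a much shorter route than that of [1]. In our words and notation, it runs as follows.

1. Reduce to $m=2$, and shrink the vertices outside $U_1\cup U_2$ to $c$ and $d$.
2. Reroute all steps between $U_1$ and $U_2$ through $c$ or $d$, so that the tour splits into two multigraphs that share only these two vertices.
3. If $c$ and $d$ have odd degrees in both multigraphs, show that both are connected, and add $cd$ to each.
4. If the degrees are even, show that at least one multigraph is connected, and add $cd$ twice to the other.
5. Convert both multigraphs to closed walks by Euler's theorem.

The repair by extra steps $cd$ is common to that route and ours. The difference is that a closed walk needs a number of passages between $c$ and $d$ that is both even and nonzero, and these two demands have to be met separately. Half a tour needs only an odd number, and an odd number is never zero. So Lemma 2.1 gets by with a single rule, which rounds each $n_i$ up to an odd integer. It has no connectivity argument, and it treats all $m$ parts at once.

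Because the lemma never has to separate the parts from one another, it also lets them overlap outside $C$. For instance, take two combs with disjoint handles $H_1,H_2$ and the same three teeth $C,T_1,T_2$, and suppose that (G1) holds. They cannot be glued, since (G2) fails. Yet Theorem 1.2 applies, and shows that every tour $W$ satisfies

$$\mathrm{cr}_W(H_1)+\mathrm{cr}_W(H_2)+\mathrm{cr}_W(C)+2\,\mathrm{cr}_W(T_1)+2\,\mathrm{cr}_W(T_2)\ \ge\ 18.$$

When $T_1\cup T_2\subseteq H_1\cup H_2$, this is one of the bipartition inequalities of Boyd and Cunningham [2]. Those inequalities and the clique tree inequalities belong to the generalized domino-parity class of Cook, Espinoza, and Goycoolea [4]. That class is built from a prescribed pattern of handles and teeth, whereas the parts in Theorem 1.2 are arbitrary hypergraphs.
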